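\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[2]{\par\medskip\noindent\framebox{{\bf Step #1.} #2}\par\nopagebreak\smallskip\noindent}

\begin{document}
\title[Common solution problems and Hadamard metrics]{A Characterization of the Common Solution Problems That Become Paramonotone on a Hadamard Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when finitely many inclusion problems have a common solution and can all be made paramonotone by one Hadamard metric. The vector fields live on a finite-dimensional manifold and are everywhere defined and upper semicontinuous, with compact convex values. No smoothness, strong monotonicity or uniqueness of solutions is assumed. Three conditions are together necessary and sufficient: suitable metrics exist locally, splitting by exact flows is uniformly bounded and uniformly asymptotically regular, and the common solution set satisfies a condition of star-shaped type. The first two characterize the same property for complete metrics of arbitrary curvature. In particular, paramonotone fields with a unique common zero on any complete Riemannian manifold remain paramonotone for a conformal Hadamard metric. This fails without a common zero, and in general the Hadamard metric can be neither flat nor hyperbolic. Applications concern equilibrium problems, minimization problems and systems of nonconvex inequalities.
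\end{abstract}
\maketitle

\section{Introduction}

Two models cover much of nonlinear analysis. The equilibrium problem, which goes back to Fan \cite{Fan} and to Blum and Oettli \cite{BO}, asks for a point $x$ with $F(x,y)\ge0$ for all $y$. We write $EP(F)$ for its solution set. The inclusion problem, treated by Rockafellar \cite{Roc} with the proximal point method, asks for a point $x$ with ${\bf 0}\in A(x)$, where $A$ is maximal monotone.

Both models have been carried over to manifolds. N\'emeth \cite{Nem} defined monotone vector fields, and Li et al.\ \cite{LLM,LLMW} developed their resolvents on Hadamard manifolds. Equilibrium problems were studied by Colao et al.\ \cite{CLMM} and Wang et al.\ \cite{WLLY}. In 2019, Khammahawong, Kumam and Chaipunya \cite{KKC} proved that a splitting algorithm on a Hadamard manifold converges to a point of $EP(F)\cap A^{-1}({\bf 0})$ when this set is nonempty. An unconstrained convex equilibrium problem is itself an inclusion (see Section \ref{sec4}), so we consider the problem
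\begin{equation}\label{problem}
\text{find}\quad x\in\Omega:=Z_1\cap\dots\cap Z_m,\qquad Z_i:=A_i^{-1}({\bf 0}).
\end{equation}

A standard reason for this theory, given also in \cite{KKC}, is that a nonmonotone problem may become monotone under a well-chosen metric. Da Cruz Neto et al.\ \cite{CFLN} supported this idea with examples. On the other hand, Krist\'aly et al.\ \cite{KLLN} showed that some hypotheses used in the area force the manifold to be Euclidean. It is therefore natural to ask exactly which problems the theory reaches. For \eqref{problem} the question has a special difficulty. One metric must serve all the fields, and each $Z_i$ may be much larger than $\Omega$.

The closest results known to us come from stability theory. Smooth converse Lyapunov theorems were proved by Lin, Sontag and Wang \cite{LSW} and by Clarke, Ledyaev and Stern \cite{CLS}. Gr\"une, Sontag and Wirth \cite{GSW} turned uniform asymptotic stability into exponential stability by a change of variables. For a single vector field, Giesl \cite{Gie} constructed contraction metrics and Kvalheim and Sontag \cite{KS} constructed global linearizations. These results need an attractor that is asymptotically stable for every admissible trajectory. The set $\Omega$ is not such an attractor unless all the $Z_i$ coincide, since a trajectory that uses only $A_i$ can rest at any point of $Z_i$.

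We answer the question for paramonotone fields that are everywhere defined and upper semicontinuous with compact convex values. This class contains subdifferentials of finite convex functions, strictly monotone fields and the displacement fields of resolvents, but not pure rotations. Theorem \ref{main} states that $\Omega\neq\emptyset$ and a suitable Hadamard metric exists if and only if three metric-independent conditions hold. The first is local. The second says that splitting by exact flows is bounded and asymptotically regular, uniformly in the switching law. These are continuous-time forms of the two properties on which the convergence proof in \cite{KKC} rests, so our theorem is a converse to that type of result. The third condition involves only $\Omega$, and it is automatic when $\Omega$ is a point.

The first two conditions characterize the problems that are paramonotone for some complete metric. Thus nonpositive curvature restricts a consistent paramonotone problem only through the shape of its solution set. For inconsistent problems it is a real restriction (Proposition \ref{sphere}). Our results concern existence and give no practical way to compute the metric. The local condition remains a hypothesis in general; we derive it from first-order conditions for smooth pairs and for systems of inequalities.

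The proof adapts three familiar devices: inf-convolution of Lyapunov functions, as in \cite{CLSS}, gluing by regularized extrema, which goes back to Richberg \cite{Ric}, and rescaling a metric by a rapidly growing function. The main work is to construct one smooth function that is strictly decreased by each field off its own zero set.

Section \ref{sec2} contains definitions and two lemmas. In Section \ref{sec3} we prove the characterization and examine its sharpness. Section \ref{sec4} gives the applications.

\section{Preliminaries}\label{sec2}

Throughout, $M$ is a connected smooth manifold without boundary, of finite dimension $n\ge2$. A \emph{metric} is a smooth Riemannian metric. It is a \emph{Hadamard metric} if it is complete, its sectional curvature is nonpositive and $M$ is simply connected. For a metric $g$ we put $D_g=\frac12d_g^2$. This function is smooth near the diagonal, where
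\begin{equation}\label{firstvar}
dD_g(u,v)=\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle,\qquad u\in T_xM,\ v\in T_yM,
\end{equation}
and $\gamma:[0,1]\to M$ is the short geodesic from $x$ to $y$.

By a \emph{field} we mean a locally bounded multivalued vector field $A$ with closed graph and nonempty convex values $A(x)\subseteq T_xM$. Equivalently, $A$ is upper semicontinuous with nonempty compact convex values. For a smooth function $f$ we set
$$Af(x):=\min\{df(u):u\in A(x)\}.$$
The function $Af$ is lower semicontinuous. The inclusion $-\dot x\in A(x)$ has a local Lipschitz solution from every point \cite[Chapter 2]{AC}.

\begin{dfn}
Let $g$ be a metric and $\rho$ a continuous function. A field $A$ is called
\begin{itemize}
\item[(i)] \emph{$\rho$-monotone} if for every geodesic $\gamma:[0,1]\to M$, every $u\in A(\gamma(0))$ and every $v\in A(\gamma(1))$,
$$\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle\ge\int_0^1\rho(\gamma(t))\|\gamma'(t)\|^2\,dt;$$
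\item[(ii)] \emph{monotone} if it is $0$-monotone, and \emph{hypomonotone} if it is $\rho$-monotone for some constant $\rho\le0$;
\item[(iii)] \emph{paramonotone} if it is monotone and, for every geodesic $\gamma$ with ${\bf 0}\in A(\gamma(0))$, the relations $v\in A(\gamma(1))$ and $\langle v,\gamma'(1)\rangle=0$ imply ${\bf 0}\in A(\gamma(1))$.
\end{itemize}
\end{dfn}

Item (iii) is the usual paramonotonicity \cite{Ius}, required only at zeros. Conditions of this kind were used by Bruck \cite{Bru} to obtain convergence of flows. It holds if $A$ is $\rho$-monotone with $\rho\ge0$ and $\rho>0$ off $A^{-1}({\bf 0})$.

\begin{thm}[\cite{LLM,LLMW}]\label{known}
On a Hadamard manifold, an everywhere defined monotone multivalued vector field $A$ is maximal monotone if and only if it is a field in the above sense. In that case its resolvents $J^A_\lambda$, $\lambda>0$, are firmly nonexpansive self-maps of $M$ with fixed point set $A^{-1}({\bf 0})$, and this set is geodesic convex.
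\end{thm}

\begin{rem}
Let $J$ be a nonexpansive self-map of a Hadamard manifold, for instance a resolvent. The displacement field $x\mapsto-\exp_x^{-1}Jx$ is monotone, by convexity of the distance. If $Jz=z$, the cosine inequality gives $\langle\exp_x^{-1}Jx,\exp_x^{-1}z\rangle\ge\frac12d^2(x,Jx)$. Hence this field is paramonotone.
\end{rem}

The next lemma shows that monotonicity depends linearly on the metric, even for multivalued fields.

\begin{lem}\label{linear}
Let $g=\sum_\alpha w_\alpha g_\alpha$ be a metric, where the sum is locally finite, $g_\alpha$ is a metric on an open set $O_\alpha$, and $w_\alpha\ge0$ is smooth with support in $O_\alpha$. Let the field $A$ be $\rho_\alpha$-monotone on $(O_\alpha,g_\alpha)$. If $\rho$ is continuous and
\begin{equation}\label{tensor}
\sum_\alpha\Big(w_\alpha\rho_\alpha+\tfrac12dw_\alpha(u)\Big)g_\alpha\ge\rho g\quad\text{on }T_xM,\qquad\forall x\in M,\ \forall u\in A(x),
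\end{equation}
then $A$ is $\rho$-monotone for $g$. In particular, a $\rho_0$-monotone field for $g_0$ is $\rho$-monotone for $e^{2W}g_0$ whenever $W$ is smooth and $\rho\le\rho_0+AW$.
\end{lem}

\begin{proof}
Near the diagonal put
$$R(x,y)=D_g(x,y)-\sum_\alpha\frac{w_\alpha(x)+w_\alpha(y)}2D_{g_\alpha}(x,y).$$
In a chart, regard $R$ as a smooth function of $(x+y)/2$ and $\delta=y-x$. It is $O(|\delta|^3)$ and even in $\delta$. So it vanishes to fourth order, and $dR=O(|\delta|^3)$.

Let $u\in A(x)$ and $v\in A(y)$. By \eqref{firstvar}, the local boundedness of $A$, and \eqref{tensor} at $x$ and at $y$,
\begin{align*}
dD_g(u,v)&\ge\sum_\alpha\Big((w_\alpha\rho_\alpha)(x)+\tfrac12dw_\alpha(u)+(w_\alpha\rho_\alpha)(y)+\tfrac12dw_\alpha(v)\Big)D_{g_\alpha}-o(|\delta|^2)\\
&\ge\rho(x)d_g^2(x,y)-o(|\delta|^2),
\end{align*}
uniformly on compact sets. Divide a $g$-geodesic into $k$ equal parts and choose an element of $A$ at each division point. Add the $k$ inequalities and multiply by $k$. The left side telescopes by \eqref{firstvar}, and letting $k\to\infty$ gives the assertion.
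\end{proof}

\begin{lem}\label{regmin}
For $\eta>0$ and $l\ge0$ there is a smooth function $\mathcal M:\R^{l+1}\to\R$ with $|\mathcal M(t)-\min_jt_j|\le\eta$, whose partial derivatives are nonnegative with sum $1$. Near a point where $t_j>\min_it_i+\eta$, it does not depend on $t_j$. If this holds for all $j\ge1$, then $\mathcal M(t)=t_0$.
\end{lem}

\begin{proof}
Convolve the minimum with an even smooth probability density supported in $[-\eta/3,\eta/3]^{l+1}$.
\end{proof}

We also need the curvature of a conformal metric \cite[Theorem 1.159]{Bes}. If $g=e^{2W}g_0$ and $\Pi$ is a tangent $2$-plane, then
\begin{equation}\label{curv}
e^{2W}\sec_g(\Pi)=\sec_{g_0}(\Pi)-\tr_\Pi\Hess W-\|(\nabla W)^{\perp}\|^2.
\end{equation}
The right side is computed in $g_0$, and $\perp$ denotes the component orthogonal to $\Pi$.

\section{Main Results}\label{sec3}

Let $A_1,\dots,A_m$ be fields on $M$, with $Z_i$ and $\Omega$ as in \eqref{problem}. Resolvents depend on a metric, whereas flows do not, so we describe splitting by flows. A \emph{splitting trajectory} is a Lipschitz curve $x:[0,T]\to M$, $T\ge0$, together with a piecewise constant function $\sigma:[0,T]\to\{1,\dots,m\}$, such that
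$$-\dot x(t)\in A_{\sigma(t)}(x(t))\quad\text{for almost every }t.$$
We consider the following conditions.
\begin{itemize}
\item[(B1)] Every $z\in M$ has a neighborhood with a metric $g_z$ for which $A_i$ is monotone if $z\in Z_i$, and hypomonotone if $z\notin Z_i$.
\item[(B2)] (a) The splitting trajectories that start in a given compact set all stay in one compact set.

\noindent(b) For each $i$ and each compact $C\subseteq M\setminus Z_i$, the measure of the set $\{t:\sigma(t)=i,\ x(t)\in C\}$ is bounded over all splitting trajectories.
\item[(B3)] There are $p\in\Omega$ and a smooth proper function $h:M\to[0,\infty)$ with $h(p)=0$ and positive definite Hessian at $p$, such that
$$\liminf_{\Omega\ni y\to z}\frac{h(y)-h(z)}{d(y,z)}<0,\qquad\forall z\in\Omega\setminus\{p\}.$$
\end{itemize}
In (B3), $d$ is the distance of any metric; the choice does not matter. This condition holds if $\Omega$ is a point, or if $M=\R^n$ and $\Omega$ is star-shaped. The hypomonotonicity in (B1) is automatic for single-valued locally Lipschitz fields.

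\begin{thm}\label{main}
Let $A_1,\dots,A_m$ be fields on $M$.
\begin{itemize}
\item[(i)] Conditions {\rm(B1)} and {\rm(B2)} hold if and only if $\Omega\ne\emptyset$ and all the $A_i$ are paramonotone for one complete metric.
\item[(ii)] Conditions {\rm(B1)--(B3)} hold if and only if $\Omega\ne\emptyset$ and all the $A_i$ are paramonotone for one Hadamard metric.
\end{itemize}
In both cases the metric can be chosen so that each $A_i$ is $\rho_i$-monotone, with $\rho_i\ge0$ and $\rho_i>0$ off $Z_i$. In {\rm(ii)} it can also be chosen with negative sectional curvature. If all the $g_z$ in {\rm(B1)} are conformal to a given metric on $M$, then so is the metric obtained.
\end{thm}

\begin{proof}
Step I proves necessity. Steps II--VI assume (B1) and (B2), and they indicate where (B3) is used.

\step{I}{The conditions are necessary.}
Let the fields be paramonotone for a complete metric, and let $p\in\Omega$. Then (B1) is clear. Put $h=\frac12d^2(p,\cdot)$. If $\gamma$ is a minimal geodesic from $p$ to the point $x(t)$ of a splitting trajectory, the first variation inequality gives, for almost every $t$,
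$$\frac d{dt}h(x(t))\le-\langle u,\gamma'(1)\rangle\le0,\qquad u=-\dot x(t)\in A_{\sigma(t)}(x(t)).$$
This proves (B2)(a). Let $C\subseteq M\setminus Z_i$ be compact. The pairs $(\gamma,u)$, with $\gamma$ minimal from $p$ to a point of $C$ and $u\in A_i(\gamma(1))$, form a compact set. By paramonotonicity, $\langle u,\gamma'(1)\rangle\ge c>0$ on this set. So the time in (B2)(b) is at most $c^{-1}\max_Ch$.

If the metric is Hadamard, then $h$ is smooth and proper, and $\Omega$ is convex by Theorem \ref{known}. Moving from $z\in\Omega$ towards $p$ gives (B3).

\step{II}{We patch the local metrics.}
We construct a metric $g_0$ and continuous functions $\ell_i\ge0$ such that
\begin{equation}\label{background}
A_i\text{ is }(-\ell_i)\text{-monotone for }g_0,\qquad\supp\ell_i\cap Z_i=\emptyset.
\end{equation}
For $z\in M$, let $r_z$ be a large positive multiple of $d_{g_z}^2(z,\cdot)$. We arrange that $B_z=\{r_z\le3\}$ is a compact normal ball which misses every $Z_i$ not containing $z$. Using an exhaustion of $M$, choose the multiples and a set of centers $z$ so that the sets $\{r_z<1\}$ cover $M$ and the family $\{B_z\}$ is locally finite.

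Let $\chi$ be smooth, positive on $[0,1)$ and zero on $[1,\infty)$. Let $\psi$ be smooth and nondecreasing, with $\psi'=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Put $\bar g=\sum_z\chi(r_z)g_z$, and choose $c_z>0$ with $\frac12|\chi'(r_z)|g_z\le c_z\bar g$ on $B_z$. Define
$$W=\sum_zc_z\psi(r_z),\qquad w_z=e^{2W}\chi(r_z),\qquad g_0=\sum_zw_zg_z.$$
For $u\in A_i(x)$ we have
$$\frac12\sum_zdw_z(u)g_z=e^{2W}\sum_zdr_z(u)\Big[c_z\psi'(r_z)\bar g+\tfrac12\chi'(r_z)g_z\Big].$$
Each bracket is positive semidefinite and supported in $B_z$. If $z\in Z_i$, then $dr_z(u)\ge0$ on $B_z$ by monotonicity. The remaining terms, and the terms coming from hypomonotonicity, are locally bounded. They are supported in the closed set $\bigcup_{z\notin Z_i}B_z$, which misses $Z_i$. Lemma \ref{linear} now gives \eqref{background}. In Steps III--V all metric notions refer to $g_0$, which may be incomplete.

By (B2)(a), solutions of $-\dot x\in A_i(x)$ exist for all positive time. By \eqref{firstvar}, \eqref{background} and Gronwall's lemma, they are unique and depend continuously on the initial point, uniformly on bounded time intervals. In particular, splitting trajectories that start in $\Omega$ are constant.

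\step{III}{We construct a nonsmooth Lyapunov function.}
Let $h\ge0$ be smooth and proper; under (B3), take the function given there. For each $i$, let $C_{i1}\subseteq C_{i2}\subseteq\cdots$ be compact sets with union $M\setminus Z_i$. Fix an integer $k\ge1$ and put $K=\{h\le k+1\}$.

Choose $r>0$ so small that the following holds whenever $h(y)\le k$. The closed ball $B(y,2r)$ is a compact normal ball contained in $K$, and $D_{g_0}$ is smooth near $B(y,2r)\times\{y\}$. Moreover,
\begin{equation}\label{separate}
y\in Z_i\ \Longrightarrow\ B(y,2r)\cap(\supp\ell_i\cup C_{ik})=\emptyset.
\end{equation}

There are continuous functions $b_i\ge0$, vanishing exactly on $Z_i$, such that $\int_0^Tb_{\sigma(t)}(x(t))\,dt$ is bounded over all splitting trajectories and
\begin{equation}\label{weight}
b_i(y)>2\max_{B(y,r)}\ell_i\qquad\text{if }h(y)\le k\text{ and }y\notin Z_i.
\end{equation}
Indeed, take continuous functions $0\le b_{ij}\le1$ with compact support in $M\setminus Z_i$ whose positivity sets cover $M\setminus Z_i$. Let $T_{ij}$ be the bound in (B2)(b) for $\supp b_{ij}$, and form $\sum_j2^{-j}b_{ij}/(1+T_{ij})$. The points $y\in\{h\le k\}$ for which $B(y,r)$ meets $\supp\ell_i$ form a compact set, disjoint from $Z_i$ by \eqref{separate}. So we obtain \eqref{weight} by adding one more function with compact support in $M\setminus Z_i$.

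Taking suprema over all splitting trajectories that start at $y$, define
$$P(y)=\sup h(x(T)),\qquad E(y)=\sup\int_0^Tb_{\sigma(t)}(x(t))\,dt,\qquad U=-(k-P)_+e^{-E}.$$
The functions $P$ and $E$ are suprema of continuous functions, so $P$, $E$ and $U$ are lower semicontinuous. The function $P\ge h$ is locally bounded and does not depend on $k$, while $E$ is bounded. We have $-k\le U\le0$, and $U(y)<0$ implies $h(y)<k$. With $\tau=\frac12e^{-\sup E}>0$,
\begin{equation}\label{values}
U\le-2\tau\ \text{ on }\{P\le k-1\},\qquad U=\min\{h-k,0\}\ \text{ on }\Omega.
\end{equation}
If $y(t)$ solves $-\dot y\in A_i(y)$ with $y(0)=y$, concatenation of trajectories gives
\begin{equation}\label{decay}
U(y(t))\le U(y)\exp\int_0^tb_i(y(s))\,ds.
\end{equation}

\step{IV}{We find smooth local Lyapunov functions.}
Let $\Lambda$ bound $\|\Hess h\|$ on $K$. Choose $\varepsilon>0$ with $2k\varepsilon\le r^2$ and $\varepsilon\Lambda<1$, and put
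$$q_y(x)=U(y)+\frac{d^2(x,y)}{2\varepsilon},\qquad U_\varepsilon=\inf_yq_y,\qquad\bar U=\min\{U_\varepsilon,-\tau\},\qquad\Gamma_y=\{q_y=\bar U\}.$$
The function $U_\varepsilon\le U$ is continuous, and the infimum is attained wherever it is negative. If $x\in\Gamma_y$, then $y$ attains the infimum at $x$, $U(y)\le-\tau$, and
\begin{equation}\label{near}
d^2(x,y)\le2\varepsilon|U(y)|\le r^2.
\end{equation}
Hence $\bigcup_y\Gamma_y=\{U_\varepsilon\le-\tau\}$ is a compact subset of $K$.

Call a function $q$ \emph{good at $x$} if it is smooth near $x$ and the following hold:
\begin{itemize}
\item[(G1)] for every $i$, $A_iq(x)\ge0$, with strict inequality if $x\in C_{ik}$;
\item[(G2)] if (B3) is assumed and $x\in\Omega\setminus\{p\}$, then $\langle\nabla h,\nabla q\rangle(x)>0$;
\item[(G3)] if (B3) is assumed and $x=p$, then $dq(p)=0$ and $\Hess q(p)>0$.
\end{itemize}
We claim that for each $x\in\Gamma_y$, the function $q_y$ is good at all points near $x$.

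Fix $i$. If $y\in Z_i$, then \eqref{background} and \eqref{separate} give (G1) throughout the interior of $B(y,2r)$. Suppose that $y\notin Z_i$, and let $y(t)$ be as in \eqref{decay}. Since $y$ attains the infimum at $x$,
$$\tfrac12d^2(x,y(t))-\tfrac12d^2(x,y)\ge\varepsilon\big(U(y)-U(y(t))\big)\ge\varepsilon t|U(y)|b_i(y)-o(t).$$
The field $A_i$ is upper semicontinuous with convex values. So along some sequence $t\downarrow0$, the difference quotients of $y(t)$ in a chart tend to $-v$ with $v\in A_i(y)$. Therefore
$$\langle v,\exp_y^{-1}x\rangle\ge\varepsilon|U(y)|b_i(y).$$
Apply \eqref{background} on the geodesic from $y$ to $x$, and use \eqref{near} and \eqref{weight}. For every $u\in A_i(x)$ we get
\begin{equation}\label{strict}
dq_y(u)\ge\frac1\varepsilon\Big(\langle v,\exp_y^{-1}x\rangle-d^2(x,y)\max_{B(y,r)}\ell_i\Big)\ge|U(y)|\Big(b_i(y)-2\max_{B(y,r)}\ell_i\Big)>0.
\end{equation}
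By lower semicontinuity, $A_iq_y>0$ near $x$. This proves (G1).

Now assume (B3). Since $\Omega$ is closed, (G2) and (G3) need attention only when $x\in\Omega$. In that case \eqref{strict}, applied with $u={\bf 0}$, shows that $y\in\Omega$. By \eqref{values}, $y$ minimizes $h+d^2(x,\cdot)/(2\varepsilon)$ over $\Omega$. If $x\ne p$, then (B3) excludes $y=x$, and Taylor's formula gives
$$\varepsilon\langle\nabla h,\nabla q_y\rangle(x)=-\langle\nabla h(x),\exp_x^{-1}y\rangle\ge h(x)-h(y)-\frac\Lambda2d^2(x,y)\ge\frac{1-\varepsilon\Lambda}{2\varepsilon}d^2(x,y)>0.$$
Positivity persists near $x$. If $x=p$, then $y=p$ and (G3) is clear. In this case (G2) holds near $p$ because $\Hess h(p)>0$. The claim is proved.

\step{V}{We glue them into one smooth proper function.}
Let $\Gamma_y\ne\emptyset$. For $0<\delta<\tau/2$, the sets $\{q_y\le\bar U+2\delta\}$ are compact subsets of $B(y,r)$, and they decrease to $\Gamma_y$ as $\delta\downarrow0$. By Step IV there is $\delta_y\in(0,\tau/2)$ such that
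\begin{equation}\label{goodset}
q_y\text{ is good at every point of }\{q_y\le\bar U+2\delta_y\}.
\end{equation}
The open sets $\{q_y-\delta_y<\bar U\}$ cover $\{U_\varepsilon\le-\tau\}$. Take a finite subcover, indexed by $y_1,\dots,y_l$, and put
$$t_0=-\tau,\qquad t_j=q_{y_j}-\delta_{y_j}\quad(1\le j\le l).$$
Then $\min_jt_j\le\bar U$ on all of $M$. Apply Lemma \ref{regmin} with $\eta$ smaller than $\tau/2$ and than every $\delta_{y_j}$, and set $V_k=\mathcal M(t_0,\dots,t_l)$.

Near a point $x$, only the indices with $t_j(x)\le\min_it_i(x)+\eta$ affect $V_k$. For such an index $j\ge1$ we have $q_{y_j}(x)\le\bar U(x)+2\delta_{y_j}$, so $t_j$ is good at $x$ by \eqref{goodset}. Thus $V_k$ is smooth, and $dV_k(x)$ is a convex combination of $dt_0=0$ and differentials of good functions. Under (B3), these differentials all vanish at $p$, so $\Hess V_k(p)$ is the corresponding combination of Hessians. Hence $V_k$ satisfies the non-strict forms of (G1)--(G3) everywhere.

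On $\{P\le k-1\}$, the index $0$ has no effect, by \eqref{values}. There $V_k$ is good and $V_k<-3\tau/2$. Outside $K$ we have $t_j>-\tau/2$ for $j\ge1$, so $V_k=-\tau$. Let $\beta_k$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3\tau/2]$ and to $1$ on $[-\tau,\infty)$.

Now let $k$ vary, and define
$$V=\sum_k\kappa_k\big(V_k-\min V_k\big)+\sum_k\beta_k\circ V_k.$$
We take $\kappa_k>0$ so small that the first series converges with all derivatives on compact sets. The second series is locally finite because $P$ is locally bounded, and it is at least $k$ outside $\{h\le k+1\}$. Therefore $V\ge0$ is smooth and proper, and
\begin{equation}\label{fejer}
A_iV\ge0\ \text{ on }M,\qquad A_iV>0\ \text{ on }M\setminus Z_i.
\end{equation}
Every critical point of $V$ lies in $\Omega$. Since $V$ has a minimizer, $\Omega\ne\emptyset$. Under (B3), properties (G2) and (G3) show that $p$ is the only critical point and that $\Hess V(p)>0$. In that case $M$ is contractible, by Morse theory.

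\step{VI}{We rescale the metric.}
By \eqref{fejer} and lower semicontinuity, there are continuous functions $a_i$ with $0\le a_i\le A_iV$ and $a_i>0$ off $Z_i$. Put $g=e^{2\phi(V)}g_0$, where $\phi$ is smooth and
\begin{equation}\label{phi}
\phi'\ge1,\qquad\phi'(V)a_i\ge2\ell_i\ \text{ for all }i,\qquad e^{\phi(V)}\ge\|\nabla V\|_{g_0}.
\end{equation}
The function $V$ is proper and $a_i>0$ on $\supp\ell_i$. So \eqref{phi} only asks that $\phi$ and $\phi'$ exceed certain locally bounded functions on $[0,\infty)$. By Lemma \ref{linear} and \eqref{background}, $A_i$ is $(a_i/2)$-monotone for $g$, hence paramonotone. The proper function $V$ is $1$-Lipschitz for $g$, so $g$ is complete. This proves (i).

Assume (B3). Since $\Hess V>0$ near $p$ and $\nabla V\ne0$ elsewhere, there is a smooth positive function $\lambda$ on $[0,\infty)$ such that
$$S(\Pi):=\tr_\Pi\Hess V+\lambda(V)\|\nabla V\|^2>0$$
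for every $2$-plane $\Pi$, all terms being computed in $g_0$. If $\phi'\ge\lambda$ and $\phi''\ge\lambda\phi'$, then \eqref{curv} gives
\begin{align*}
e^{2\phi(V)}\sec_g(\Pi)&=\sec_{g_0}(\Pi)-\phi'\tr_\Pi\Hess V-\phi''\|(\nabla V)^\Pi\|^2-(\phi')^2\|(\nabla V)^\perp\|^2\\
&\le\sec_{g_0}(\Pi)-\phi'(V)S(\Pi),
\end{align*}
where $(\nabla V)^\Pi$ is the component in $\Pi$. The last expression is negative once $\phi'$ exceeds one more locally bounded function. All the requirements are met by taking $\phi'=e^\Theta$, with $\phi(0)$ and $\Theta(0)$ large and $\Theta'\ge\lambda$ sufficiently large. Then $g$ is a Hadamard metric of negative curvature, which proves (ii).

Finally, $g$ is a combination of the $g_z$ with nonnegative coefficients. This gives the statement on conformal classes.
\end{proof}

Taking every $g_z$ equal to a given complete metric, we obtain the following consequence.

\begin{cor}\label{free}
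Let $A_1,\dots,A_m$ be paramonotone fields on a complete Riemannian manifold $(M,g)$, with $\Omega\ne\emptyset$. They are paramonotone for one Hadamard metric if and only if {\rm(B3)} holds; in particular, they are so if $\Omega$ is a point. That metric can be chosen conformal to $g$ and negatively curved, with each $A_i$ being $\rho_i$-monotone for some $\rho_i\ge0$ that is positive off $Z_i$.
\end{cor}

\begin{rem}
None of the three conditions follows from the other two. The rotation field on $\R^2$ fails only (B2). The field $t\,\partial_t$ on the cylinder $S^1\times\R$ fails only (B3). The gradient of $x^2y^2$ on $\R^2$ satisfies (B2) and (B3), as the function $x^2+y^2$ shows. Its zero set is a cross, which is convex for no Hadamard metric, so it fails (B1).
\end{rem}

For two smooth fields, (B1) follows from a linear matrix inequality at each zero.

\begin{cor}\label{pair}
Let $A_1,A_2$ be smooth vector fields whose zero sets are submanifolds with $Z_1\cap Z_2=\{p\}$ and $T_pZ_1\cap T_pZ_2=\{0\}$. Suppose that at each $z\in Z_1\cup Z_2$ there is an inner product $Q$ on $T_zM$ such that
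\begin{equation}\label{lmi}
Q(DA_i(z)v,v)>0\qquad\text{whenever }z\in Z_i\text{ and }v\notin T_zZ_i.
\end{equation}
Then $A_1$ and $A_2$ are paramonotone for one Hadamard metric if and only if {\rm(B2)} holds.
\end{cor}

\begin{proof}
By Theorem \ref{main} it suffices to verify (B1) at the zeros. We treat $z=p$. At any other zero, omit the field that does not vanish there.

Choose coordinates $(x_1,x_2,x_3)$ centered at $z$ in which $Z_1$ and $Z_2$ are the $x_1$- and $x_2$-subspaces, and let $\pi_i$ be the coordinate projection onto $Z_i$. For $y\in Z_i$ near $0$, let $N_i(y)$ be the image of $DA_i(y)$. Adding vectors of $Z_i$ to $v$ in \eqref{lmi} shows that $N_i(0)$ is the $Q$-orthogonal complement of $Z_i$. Hence $N_i(y)$ is a smoothly varying complement of $Z_i$. Let $Q_i(y)$ be the inner product that agrees with $Q$ on $Z_i$ and on $N_i(y)$ and makes them orthogonal.

Near $0$, the formula $\hat g_x=Q_1(\pi_1x)+Q_2(\pi_2x)-Q$ defines a metric equal to $Q_i$ along $Z_i$. Let $\mathrm{II}_i$ be the second fundamental form of $Z_i$ for $\hat g$. Define $g=\hat g+k_1+k_2$, where
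$$(k_i)_x(v,v)=2\hat g_{\pi_ix}\big(\mathrm{II}_i(\pi_iv,\pi_iv),\,x-\pi_ix\big).$$
We have $g=Q$ at $0$. Also $k_1=0$ along $Z_1$, and $k_2(T,\cdot)=0$ identically for constant vectors $T\in Z_1$. So $N_1$ is still orthogonal to $Z_1$. For $w\in N_1$, along $Z_1$,
$$g(\nabla_TT,w)=(\partial_Tg)(T,w)-\tfrac12(\partial_wg)(T,T)=\hat g(\mathrm{II}_1(T,T),w)-\hat g(\mathrm{II}_1(T,T),w-\pi_1w)=0.$$
Thus $Z_1$ is totally geodesic for $g$. The same statements hold for $Z_2$.

Write $A=A_i$, and note that $\|A(x)\|$ is comparable to $|x-\pi_ix|$. For constant $T\in Z_i$, the functions $\langle A,T\rangle$ and $\langle A,\nabla_TT\rangle$ vanish on $Z_i$ together with their differentials. Therefore
$$\langle\nabla_TA,T\rangle=T\langle A,T\rangle-\langle A,\nabla_TT\rangle=O(\|A\|^2\|T\|^2).$$
For $w\in\ker\pi_i$, the mixed terms $\langle\nabla_TA,w\rangle$ and $\langle\nabla_wA,T\rangle$ are $O(\|A\|\|T\|\|w\|)$. Moreover, $\langle\nabla_wA,w\rangle\ge c\|w\|^2$ near $0$ by \eqref{lmi}. For $v=T+w$ we also have $\|\nabla_vA\|=O(\|w\|+\|A\|\|v\|)$. Young's inequality now gives constants $c,C>0$ with
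$$\langle\nabla_vA,v\rangle\ge c\|\nabla_vA\|^2-C\|A\|^2\|v\|^2$$
near $0$. Integrate this along the geodesic $\gamma$ from $0$ to $x$, using $\max\|A\circ\gamma\|^2\le\int_0^1\|\nabla_{\gamma'}A\|^2dt$. For $f=D_g(0,\cdot)$ we obtain $Af\ge\frac c2\|A\|^2$ on a small ball. By Lemma \ref{linear}, both fields are monotone on that ball for $e^{2sf}g$ when $s$ is large.
\end{proof}

The next two results show the limits of Corollary \ref{free}. First, the common solution cannot be dispensed with. The construction uses the classical central projection of the sphere.

\begin{prop}\label{sphere}
There are three paramonotone fields on a complete surface diffeomorphic to $\R^2$, any two of which have a common zero, that are not simultaneously monotone for any Hadamard metric.
\end{prop}

\begin{proof}
Let $s(x)=x_1+x_2+x_3$ and $M=\{x\in S^2:s(x)>0\}$. The map $\xi(x)=x/s(x)$ is a diffeomorphism onto the plane $\{s=1\}$. Let $Z_i\subset M$ be a compact arc of the circle $\{x_i=0\}$ whose relative interior contains the two coordinate vectors $e_j$, $j\ne i$. Let $f_i$ be the squared Euclidean distance to the segment $\xi(Z_i)$, and put $A_i=s^2\nabla(f_i\circ\xi)$, with the spherical gradient. The zero set of $A_i$ is $Z_i$.

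Along a spherical geodesic $\gamma$, the vector $c=s(\gamma)^2(\xi\circ\gamma)'=s(\gamma)\gamma'-s(\gamma')\gamma$ is constant, and $\langle A_i,\gamma'\rangle=(df_i)_{\xi(\gamma)}(c)$. Since $f_i$ is convex, $A_i$ is paramonotone.

Choose an open disc centered at $\xi_0=(1,1,1)/3$ that contains the three segments. Let $W$ be a smooth nondecreasing function of $|\xi-\xi_0|$, zero on this disc, such that $e^{2W}$ times the spherical metric is complete. Outside the disc each $f_i$ increases radially, so $A_iW\ge0$. By Lemma \ref{linear}, the fields are monotone for the new metric. They are also paramonotone. Indeed, if a geodesic starts in $Z_i$ and $\langle A_i,\gamma'\rangle$ vanishes at its end, then it vanishes identically. The geodesic then cannot leave $Z_i$, because the metric is unchanged near $Z_i$.

Suppose that the fields were monotone for a Hadamard metric. By Theorem \ref{known}, the arcs $Z_i$ would be geodesics. For $j\ne i$, at the point $Z_i\cap Z_j$ the derivative $DA_i$ has kernel $TZ_i$ and image $TZ_j$. The kernel and image of a monotone linear map are orthogonal. We would thus have a geodesic triangle with three right angles, whereas its angle sum is at most $\pi$.
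\end{proof}

Second, a conformal change may be the only change available.

\begin{prop}\label{rigid}
On every Hadamard manifold $(M,g)$ there is a strongly convex function $f$ such that every metric making the field $\partial f$ monotone is conformal to $g$. Hence, if $g$ is not locally conformally flat, this field is monotone for no metric of constant curvature.
\end{prop}

\begin{proof}
Let $\{x_k\}$ be a dense sequence of distinct points, let $\Sigma_k$ be the unit sphere about $x_k$, and put
$$f=d^2(\cdot,x_1)+\sum_k2^{-k}\max\{d(\cdot,x_k),1\}.$$
Two of these spheres cannot share an open piece, since by strict convexity they would have the same inward normals and hence the same center. By Baire's theorem, the points lying on no other sphere are dense in $\Sigma_k$.

Let $x$ be such a point, with outward unit normal $\nu$. After removal of the $k$th term, $f$ is convex and differentiable at $x$, with gradient $a$, say. So the elements of $\partial f(y)$ tend to $a$ as $y\to x$ from inside $\Sigma_k$, and to $a+2^{-k}\nu$ as $y\to x$ from outside.

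Let $\partial f$ be monotone for $g'$. Consider the $g'$-geodesic through $x$ with velocity $w$, where $g(\nu,w)>0$. Monotonicity gives $g'(\nu,w)\ge0$. Thus $\nu$ has the same orthogonal complement for $g$ and $g'$. The pairs $(x,\nu)$ are dense in the unit tangent bundle, so $g'$ is conformal to $g$.
\end{proof}

\section{Applications}\label{sec4}

We apply the results to three classes of problems. On a complete Riemannian manifold, a function is called convex if it is convex along every geodesic.

\subsection{Equilibrium and inclusion problems}
Let $(M,g)$ be complete, and let $F:M\times M\to\R$ be continuous. Assume that $F(x,x)=0$, that $F(x,y)+F(y,x)\le0$, and that each $F(x,\cdot)$ is convex. Assume also that $F$ is paramonotone, meaning that $z\in EP(F)$ and $F(x,z)=0$ imply $x\in EP(F)$. Put
$$A_F(x)=\{u\in T_xM:F(x,\exp_xv)\ge\langle u,v\rangle,\ \forall v\in T_xM\}.$$
Clearly $A_F^{-1}({\bf 0})=EP(F)$.

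\begin{thm}\label{equil}
Let $F$ be as above and let $A$ be a paramonotone field on $(M,g)$. Suppose that $\Omega=EP(F)\cap A^{-1}({\bf 0})$ is a point or, more generally, satisfies {\rm(B3)}. Then $A$ and $A_F$ are both maximal monotone for a negatively curved Hadamard metric conformal to $g$.
\end{thm}

\begin{proof}
The set $A_F(x)$ is the subdifferential of a finite convex function, so it is nonempty and convex \cite{Udr}. Continuity of $F$ gives local boundedness and a closed graph. For a geodesic $\gamma$ from $z$ to $x$, $u\in A_F(z)$ and $v\in A_F(x)$,
$$\langle u,\gamma'(0)\rangle\le F(z,x)\le-F(x,z)\le\langle v,\gamma'(1)\rangle.$$
So $A_F$ is monotone. If $u={\bf 0}$ and the last term vanishes, then $F(x,z)=0$, and hence $x\in EP(F)$. Thus $A_F$ is paramonotone. Apply Corollary \ref{free} and Theorem \ref{known}.
\end{proof}

The equilibrium problem is transferred here in its inclusion form. We do not claim that $F(x,\cdot)$ is convex for the new metric.

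\subsection{Minimization problems}
For coercive objectives, convexity itself can be recovered after an increasing change of the function values.

\begin{thm}
Let $f_1,\dots,f_m$ be finite convex functions on a complete Riemannian manifold $(M,g)$, each with minimum $0$ and compact sublevel sets. Suppose that their set of common minimizers is a point or, more generally, satisfies {\rm(B3)}. Then there are a negatively curved Hadamard metric $\tilde g$ conformal to $g$ and increasing homeomorphisms $\theta_i$ of $[0,\infty)$ such that every $\theta_i\circ f_i$ is convex for $\tilde g$.
\end{thm}

\begin{proof}
The proof of Theorem \ref{equil}, with $F(x,y)=f_i(y)-f_i(x)$, shows that the $g$-subdifferentials $\partial f_i$ are paramonotone fields. Let $\tilde g=e^{2W}g$ and $\rho_i$ be given by Corollary \ref{free}. Fix $i$ and drop it from the notation.

Since $f$ is proper, there is a continuous function $\kappa>0$ on $(0,\infty)$ with
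$$\kappa(f)\,\rho\ge e^{2W}\|dW\|_{\tilde g}^2\qquad\text{on }\{f>0\}.$$
Put $\theta(s)=\int_0^s\exp\big(\int_1^r\kappa\big)\,dr$, so that $\theta''=\kappa\theta'$.

Let $\gamma$ be a unit speed $\tilde g$-geodesic. Choose $u(t)\in\partial f(\gamma(t))$ and set $b(t)=\tilde g(u(t),\gamma'(t))$. Then $db\ge\rho\,dt$ as measures. The function $f\circ\gamma$ is locally Lipschitz, with derivative $e^{-2W}b$ almost everywhere. On an interval where $f\circ\gamma>0$, we therefore have, in the sense of distributions,
$$(\theta\circ f\circ\gamma)''\ge\theta'(f)e^{-2W}\Big(\rho-2(W\circ\gamma)'b+\kappa(f)e^{-2W}b^2\Big)\ge0.$$
The last inequality follows from the choice of $\kappa$. A continuous nonnegative function on $\R$ that is convex on each interval where it is positive is convex. This finishes the proof.
\end{proof}

\subsection{Systems of nonconvex inequalities}
Let $c_1,\dots,c_m$ be smooth functions on a Riemannian manifold $(M,g)$, and let $\Omega=\{x:c_i(x)\le0\text{ for all }i\}$. The quadratic penalties have gradients $A_i=(c_i)_+\nabla c_i$. Under a constraint qualification, the local condition (B1) is automatic.

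\begin{thm}
Suppose that $\nabla c_i\ne0$ on $\{c_i>0\}$. Suppose also that for every $z\in M$ there is $v\in T_zM$ with $dc_i(v)>0$ for all $i$ such that $c_i(z)=0$. Then {\rm(B2)} and {\rm(B3)} hold if and only if $\Omega\ne\emptyset$ and all the $A_i$ are paramonotone for one Hadamard metric. In that case the metric can be chosen conformal to $g$, and it makes every set $\{c_i\le0\}$ geodesic convex.
\end{thm}

\begin{proof}
We have $Z_i=\{c_i\le0\}$. By Theorems \ref{main} and \ref{known}, it suffices to verify (B1) with conformal metrics. Fix $z\in M$. If $c_i(z)<0$, then $A_i$ vanishes near $z$. If $c_i(z)>0$, then $A_i$ is smooth near $z$, and so it is locally hypomonotone for every metric.

For the remaining indices, differentiation along geodesics shows that $A_i$ is $(-C(c_i)_+)$-monotone near $z$, where $C$ is a local bound for $\|\Hess c_i\|$. Choose a smooth function $W$ whose gradient at $z$ is a large multiple of $v$. Then $A_iW\ge C(c_i)_+$ near $z$ for all these indices. By Lemma \ref{linear}, the corresponding fields are monotone there for $e^{2W}g$.
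\end{proof}

\end{document}
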